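# Monotone Spillovers with Additive Errors and $k$ Missing Links: One Recorded Neighbor and $k+1$ Saturation Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for missing network links usually need a second measurement or a model of which links go missing. This paper uses neither. We study exchangeable randomized experiments in $G$ independent groups of size $M$. One network is recorded before treatment. It has no false links, and it omits up to $k$ links per unit in a way that may depend arbitrarily on the true network and the unobservables. Errors are additive, and the spillover is an unknown, degree-specific, strictly monotone function of the number of treated neighbors. This function is point identified at every true degree at which some units have a recorded link, provided that the number treated per group takes $k+1$ non-extreme values. With $k$ values, identification can fail. Under Bernoulli assignment, no bound on $k$ is needed. We also find the minimax rate over a bounded class, for every design with overlap, when a bounded number of units is sampled per group. For Bernoulli assignment at $L$ saturation levels it is $\min\{1,(M^{\lfloor k/L\rfloor}/G)^{1/2}\}$.

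## 1 Introduction

Evaluations of programs with spillovers often ask how a person responds to the number of her friends who are treated, and how the response varies with the number of friends she has. Surveys understate both numbers. Respondents forget names, questionnaires cap the list, and some ties are concealed by both parties. These omissions need not be unrelated to outcomes. A student who writes poorly may have both a low test score and a list of names that cannot be matched to the register.

Zhang (2020) identifies such responses from the incoming and outgoing links of a survey, using the matrix diagonalization of Hu (2008). Her method requires the two recorded degrees to be independent given the true degree and covariates, and to be uninformative about the outcome error. It also requires invertibility, eigenvalue and ordering conditions. Without a bound on degrees, it delivers an approximation. This paper asks what can be learned when nothing is assumed about which links are missing.

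Our approach uses the treatments of the people whom a unit did *not* name. A unit with $j$ missing links responds to the number treated in its group through a polynomial of degree $j$. The leading coefficient of the observed polynomial therefore isolates the units with the most missing links. This coefficient is contaminated by their error distribution, which is subject to arbitrary selection. Varying the treatment of one recorded neighbor removes the contamination. We prove that what remains determines the entire spillover function of these units, including its values at exposures larger than any recorded degree. We then subtract their contribution and repeat.

We maintain independent groups, exchangeable randomization, no false links, additive errors and strictly monotone spillovers. There are three main results.

1. **Identification.** Suppose that at most $k$ links per unit are missing and the number treated per group takes $k+1$ non-extreme values. Then the spillover function is identified at every true degree at which some units have a recorded link. If this covers all positive degrees, the true degree distribution and the dependence of the number of missing links on the error are identified too (Theorem 4.3). Under Bernoulli assignment, any number of links may be missing.

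2. **Sharpness.** If the number treated takes only $k$ values, identification can fail, however many links are recorded. It can also fail with no recorded link, or under weak monotonicity (Theorem 3.1 and Proposition 3.2).

3. **Precision.** Let $\sigma_k$ be the residual standard deviation from regressing the $k$th power of the treated share on its lower powers. Consider a bounded class of structures, a bounded number of sampled units per group, and any design whose treated share stays away from zero and one. The minimax error is of order $\min\{1,1/(\sigma_k\sqrt G)\}$ (Theorem 5.2). Under Bernoulli assignment, each additional missing link multiplies the required number of groups by a factor of order $M$. Using $k+1$ saturation levels removes the dependence on $M$ (Corollary 5.3).

Our model and that of Zhang (2020) are not nested. She allows nonseparable errors and links across clusters, while we leave the selection of missing links unrestricted. Section 4.4 gives a complementary result for her outcome model.

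Other work on mismeasured networks uses repeated measures with random errors (Li, Sussman and Kolaczyk, 2021; Lewbel, Qu and Tang, 2025), a parametric mixture (Hardy et al., 2019), an estimable network distribution (Boucher and Houndetoungan, 2025), restrictions on the order in which friends are named (Griffith, 2022), or aggregate statistics on the missing links (Marray, 2025). Li, de Paula and Wang (2026) allow link errors to be correlated with outcome errors, in a linear model with a sparse or low-rank network. We use no formation model or auxiliary network data, and the spillover function is nonparametric.

Several of our tools have precedents. Saturation designs are studied by Hudgens and Halloran (2008) and Baird et al. (2018). Cortez, Eichhorn and Yu (2022) use polynomial interpolation in the treated share to estimate a total effect without network data. Interpolation is also our first step, but it does not by itself separate the latent degrees. Our estimator projects out an unrestricted distribution of unobservables, as in the functional differencing of Bonhomme (2012). Chen, Hu and Lewbel (2009) use monotonicity and characteristic functions to handle misclassification without side information, with an error that is independent of the regressor. The quantity $\sigma_k$ is the classical design criterion for the leading coefficient of a polynomial regression (Kiefer and Wolfowitz, 1959). Kandiros, Harshaw and Sävje (2026) develop minimax theory for an observed network.

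Section 2 sets up the model, and Section 3 gives the negative results. Section 4 establishes identification, Section 5 treats estimation, and Section 6 concludes. Proofs are in the appendix.

## 2 Model Setup

There are $G$ independent and identically distributed groups with $M$ members each. Unit $i$ has a set $\mathcal N_i^*$ of true neighbors among the other members of its group. Links may be directed. Let $D_i\in\{0,1\}$ be its treatment, $\mathcal T_i^*=|\mathcal N_i^*|$ its true degree, and $S_i^*$ its number of treated true neighbors. The outcome is
$$
Y_i=\eta(D_i,S_i^*,\mathcal T_i^*)+\varepsilon_i(D_i),\qquad \eta(d,0,t)=0. \tag{1}
$$
The function $\eta$ is unknown. The error $\varepsilon_i(d)$ is the outcome under own treatment $d$ with no treated neighbor, so direct effects may be arbitrarily heterogeneous. The restriction in (1) is that units with the same degree and own treatment share a spillover function. Probability statements about unit $i$ refer to a uniformly drawn member of a group.

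**Definition 1 (Treatment and Spillover Effects).** When the errors are integrable, the conditional average structural function (CASF) is
$$
m^*(d,s,t)=\eta(d,s,t)+E[\varepsilon_i(d)\mid\mathcal T_i^*=t].
$$
The treatment effect is $m^*(1,s,t)-m^*(0,s,t)$. The spillover effect is $\eta(d,s,t)-\eta(d,s',t)$.

These are the parameters of Leung (2020) and Zhang (2020). The researcher sees a recorded set $\mathcal N_i$ in place of $\mathcal N_i^*$. Write $\mathcal T_i=|\mathcal N_i|$, and let $S_i$ be the number of treated units in $\mathcal N_i$.

### 2.1 Motivating Examples

**Example 2.1 (Test Scores).** For the laptop experiment of Beuermann et al. (2015), Zhang (2020) specifies a spillover of the form $\eta(d,s,t)=(\beta_1+\beta_2d)s/t$. Friendship lists were capped, and unmatched names were dropped. Our setting allows the number of dropped names to depend on a student's ability, and does not impose linearity in $s/t$.

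**Example 2.2 (Concealed Ties).** Two households may both leave a loan between them unreported. Their reporting errors are then dependent, and may be related to their incomes. Our setting allows this, even if such ties never appear in any report.

### 2.2 Design, Data and Assumptions

Let $R$ be the number of treated members of a group and $\bar D=R/M$ the treated share. We say that $R$ *takes* a value if the value has positive probability.

**Assumption 1 (Randomized Treatment).** In each group, $R$ is drawn from a known distribution, and a uniformly random set of $R$ members is treated. The assignment is independent of the group's true network, recorded network and errors, taken jointly.

This covers every exchangeable design, including complete randomization, Bernoulli assignment and two-stage saturation designs.

**Assumption 2 (Missing Links).** $\mathcal N_i\subseteq\mathcal N_i^*$ and $\mathcal T_i^*-\mathcal T_i\le k$ for a known $k\ge1$.

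The bound is vacuous when $k=M-1$. Nothing else is assumed about the joint distribution of the two networks and the errors. If a survey contains false names but some links can be verified, we may take $\mathcal N_i$ to consist of the verified links.

**Assumption 3 (Monotone Spillovers).** For each $(d,t)$, the map $s\mapsto\eta(d,s,t)$ is strictly monotone on $\{0,\dots,t\}$. Its direction is unknown and may vary with $(d,t)$.

In each group we observe all treatments. We also observe $(Y_i,\mathcal N_i)$ for a simple random sample of $\rho$ members, $1\le\rho\le M$, drawn independently of everything else. Our positive results use only $(Y_i,D_i,S_i,\mathcal T_i,R)$.

A *structure* consists of $\eta$ and a joint distribution of the networks and errors. A feature is *identified* if it is the same in all admissible structures that generate the same distribution of the data. Discrete baseline covariates and unequal group sizes are handled by conditioning. In particular, identification needs no common bound on degrees across groups of different sizes.

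## 3 Unidentified Effects under Missing Network Links

We first show that some designs fail regardless of how many links are recorded.

**Theorem 3.1 (Too Few Saturation Levels).** *Let $n\ge1$ and $M\ge n+k+1$, and suppose that $R$ takes at most $k$ values. For each $d$ and $\delta\in(0,1)$, there are two structures satisfying Assumptions 1–3 such that:*

- *every unit has exactly $n$ recorded links, and true degree $n+k$ has positive probability;*
- *for all $s\ge1$, $\eta(d,s,n+k)$ equals $s-\delta$ in one structure and $s+\delta$ in the other;*
- *the data have the same distribution in both, even if $\rho=M$.*

The effect of the first treated neighbor can thus differ by an arbitrarily large factor between observationally equivalent structures. Under complete randomization, one missing link per unit is enough for this to happen. The next result concerns failures that no design can repair.

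**Proposition 3.2.** *Let $M\ge3$ and $k\ge2$. Under any design in Assumption 1, there are observationally equivalent structures with different spillover effects at degrees one and two in each of the following cases:*

*(a) Assumptions 1–3 hold and no link is recorded.*

*(b) Assumptions 1–2 hold, every unit has one recorded link, and $\eta(d,\cdot,t)$ is nondecreasing and nonconstant for $t\ge1$.*

## 4 Main Results

We proceed in three steps. We express the observed distribution as a triangular system, eliminate the errors from its diagonal, and solve the system recursively.

### 4.1 Decomposition of the Observed Distribution

Fix an own treatment $d$ and a recorded degree $n$, and suppress them in the notation. Let $M_0=M-1-n$ be the number of other members who are not recorded neighbors, and let $k_n=\min\{k,M_0\}$. For $0\le j\le k_n$, define
$$
\phi_j(u)=E\big[e^{\mathrm iu\varepsilon_i(d)}1\{\mathcal T_i=n,\ \mathcal T_i^*=n+j\}\big],\qquad \pi_j=\phi_j(0).
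$$
Let $a^j=(\eta(d,s,n+j))_{s=0}^{n+j}$ and $\theta=(a^0,\dots,a^{k_n})$. Write $f_j(s;u)=e^{\mathrm iua^j_s}$. Let $\Delta$ be the forward difference in $s$, and let $(x)_l=x(x-1)\cdots(x-l+1)$.

Given $R=r$ and $\mathcal T_i=n$, the probability of $\{D_i=d,S_i=s\}$ is the known number
$$
w_s(r)=\binom ns\frac{(r)_{d+s}(M-r)_{n+1-d-s}}{(M)_{n+1}}.
$$
It is positive exactly when $d+s\le r\le d+s+M_0$. For such $r$ in the support of $R$, the data determine
$$
\Psi_s(r;u)=\frac{E\big[e^{\mathrm iuY_i}1\{\mathcal T_i=n,D_i=d,S_i=s\}\mid R=r\big]}{w_s(r)}.
$$

**Theorem 4.1 (Decomposition).** *Under (1) and Assumptions 1–2, for $0\le s\le n$,*
$$
\Psi_s(r;u)=\sum_{l=0}^{k_n}F_{s,l}(u)\frac{(r-d-s)_l}{(M_0)_l},\qquad
F_{s,l}(u)=\sum_{j=l}^{k_n}\binom jl\phi_j(u)\,\Delta^lf_j(s;u). \tag{2}
$$

We write the second equation as $F(u)=\mathbf A(u;\theta)\phi(u)$, with rows indexed by $(s,l)$ and columns by $j$. The next condition allows $F$ to be recovered by interpolation.

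**Assumption 4 (Variation in the Number Treated).** For each $n$ in the support of $\mathcal T_i$, each $d$ and each $s\le n$, $R$ takes at least $k_n+1$ values in $[d+s,\ d+s+M_0]$.

Assumption 4 holds for every $k$ if $R$ takes all values in $\{0,\dots,M\}$, as under Bernoulli assignment. If recorded degrees are at most $\bar n$, it also holds when $R$ takes $k+1$ values in $[\bar n+1,M-\bar n-1]$. These are the values that we call *non-extreme*.

### 4.2 Elimination of the Errors

For $a=(a_0,\dots,a_{n+j})$, define $v(u;a)\in\mathbb C^{n+1}$ by
$$
v_s(u;a)=\sum_{l=0}^j(-1)^{j-l}\binom jl e^{\mathrm iua_{s+l}},\qquad s=0,\dots,n.
$$
The rows of (2) with $l=k_n$ equal $\phi_{k_n}(u)v(u;a^{k_n})$. All selection on unobservables is in the scalar factor. The data therefore reveal the direction of $v(u;a^{k_n})$ wherever these rows are nonzero. The following theorem shows that the direction is enough, even when $v$ has only two entries.

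**Theorem 4.2 (Uniqueness).** *Let $n\ge1$, $j\ge0$ and $a,b\in\mathbb R^{n+j+1}$ with $a_0=b_0=0$. Suppose that $v(u;a)$ and $v(u;b)$ are linearly dependent for all $u$ in an open interval. Then $a=b$ in each of two cases:*

*(i) $a$ and $b$ are strictly monotone.*

*(ii) $a_1,\dots,a_{n+j}$ are linearly independent over $\mathbb Q$, and $b$ has distinct entries.*

**Example 4.1.** Let $n=k=1$ and $\pi_1>0$, and write $(0,a_1,a_2)$ for the spillover function at degree two. For small $u\neq0$,
$$
\frac{F_{1,1}(u)}{F_{0,1}(u)}=e^{\mathrm iua_2/2}\,\frac{\sin(u(a_2-a_1)/2)}{\sin(ua_1/2)}.
$$
The phase gives $a_2$, and the limit at zero gives $a_2/a_1-1$. We learn the effect of two treated neighbors from units for which only one neighbor is recorded.

### 4.3 Identification of the CASF

**Theorem 4.3 (Point Identification).** *Suppose that (1) and Assumptions 1–4 hold.*

*(a) The function $\eta(d,\cdot,t)$ is identified for both $d$ and every $t$ with $\Pr(\mathcal T_i^*=t,\mathcal T_i\ge1)>0$. So is the joint distribution of $(\mathcal T_i,\mathcal T_i^*,\varepsilon_i(d))$ on the event $\{\mathcal T_i\ge1\}$.*

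*(b) Assume in addition that $\Pr(\mathcal T_i\ge1\mid\mathcal T_i^*=t)>0$ for every $t\ge1$ in the support of $\mathcal T_i^*$. Then the whole joint distribution of $(\mathcal T_i,\mathcal T_i^*,\varepsilon_i(d))$ is identified for each $d$. With integrable errors, the CASF and all treatment effects are identified.*

*(c) Replace Assumption 3 by the requirement that each $\eta(d,\cdot,t)$ be one-to-one. Then (a) and (b) still hold at every structure for which $\eta(d,1,t),\dots,\eta(d,t,t)$ are linearly independent over $\mathbb Q$ for each $(d,t)$. This excludes a Lebesgue-null set of functions $\eta$.*

Under Bernoulli assignment, a survey that collects one true name per person therefore identifies the spillover function at all degrees. No unit needs to report all of its links. Part (a) requires neither moments of the errors nor a characteristic function without zeros.

When $k\le M-2$ and the design uses only non-extreme values of $R$, Theorems 3.1 and 4.3 give an exact condition. The conclusion of part (a) holds for all admissible structures if and only if $R$ takes at least $k+1$ values.

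### 4.4 Heterogeneous Spillover Effects

Consider the nonseparable model $Y_i=h(D_i,S_i^*,\mathcal T_i^*,\varepsilon_i)$. Effects conditional on true degree cannot be identified if both heterogeneity and missing links are unrestricted. For example, unrecorded links can be added to a unit that does not respond to its neighbors, and the data do not change.

If missing links are nondifferential, as in Zhang (2020), variation in $R$ can still replace the second network measure. Fix $d$. Let $\psi_t(s;\cdot)$ be the characteristic function of $h(d,s,t,\varepsilon_i)$ given $\mathcal T_i^*=t$. Let $\Omega$ be the support of $\mathcal T_i^*$ and $K=\max\Omega$.

**Proposition 4.4.** *Consider nonseparable structures that satisfy Assumption 1, $\mathcal N_i\subseteq\mathcal N_i^*$, $\varepsilon_i\perp\mathcal T_i\mid\mathcal T_i^*$, and $\Pr(\mathcal T_i=t\mid\mathcal T_i^*=t)>0$ for all $t\in\Omega$. The distribution of $(\mathcal T_i,\mathcal T_i^*)$ and the functions $\psi_t$, $t\in\Omega$, are identified under either condition:*

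*(a) $R$ takes all values in $\{0,\dots,M\}$, and $\Delta^t\psi_t(0;\cdot)\not\equiv0$ for all $t\in\Omega$.*

*(b) $R$ takes two values in $[K+1,M-K-1]$, and the functions $\psi_t(s;\cdot)$, for $t\in\Omega$ and $0\le s\le t$, are linearly independent.*

Condition (a) can hold for binary outcomes, for which (1) is unsuitable.

## 5 Estimation and Inference

We return to model (1). Fix $d$, $n\ge1$, $k$, $B\ge2$ and $\epsilon\in(0,1/2)$. Throughout this section, $M\ge2(n+k+1)/\epsilon$, so that $k_n=k$.

Let $\Theta$ be the compact set of vectors $(b^0,\dots,b^k)$ such that each $b^j\in\mathbb R^{n+j+1}$ starts at zero and has increments either all in $[1/B,B]$ or all in $[-B,-1/B]$. Let $\mathfrak P$ be the class of structures satisfying Assumptions 1–3 with $\theta\in\Theta$ and
$$
E\big[|\varepsilon_i(d)|\ \big|\ \mathcal T_i=n,\mathcal T_i^*=n+j\big]\le B\quad\text{whenever }\pi_j>0.
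$$
The loss of a candidate $\vartheta=(b^0,\dots,b^k)$ is
$$
\mathcal L(\vartheta)=\max_{0\le j\le k}\pi_j\,|b^j-a^j|_\infty .
$$
Weighting by $\pi_j$ allows some degrees to be rare or absent. The researcher need not know which ones. Constants $c,C>0$ depend only on $(n,k,B,\epsilon)$ unless stated otherwise.

### 5.1 Two-Step Estimation Method

**Step 1. Polynomial regression.** Let $\tau(r)=1\{\epsilon\le r/M\le1-\epsilon\}$. Define
$$
\mathbf x_s(r)=\Big(\frac{(r-d-s)_l}{(M_0)_l}\Big)_{l=0}^k,\qquad \Gamma_s=E[\tau(R)\mathbf x_s(R)\mathbf x_s(R)'].
$$
Both are known from the design. Estimate $(F_{s,l})_{l=0}^k$ by
$$
\hat F_s(u)=\frac1G\sum_{g:\,\tau(R_g)=1}\frac{\Gamma_s^{-1}\mathbf x_s(R_g)}{\rho\,w_s(R_g)}\sum_{i\text{ sampled in }g}e^{\mathrm iuY_i}1\{\mathcal T_i=n,D_i=d,S_i=s\}.
$$

**Step 2. Minimum distance.** Let $I=[0,1/(2B)]$ and
$$
Q(\vartheta;F)^2=\int_I\ \min_{z\in\mathbb C^{k+1}}|F(u)-\mathbf A(u;\vartheta)z|^2\,du .
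$$
The inner problem is a linear least-squares projection that removes the error distributions. Let $\hat\theta$ minimize $Q(\cdot\,;\hat F)$ over $\Theta$. If $\Gamma_s$ is singular, let $\hat\theta$ be any fixed point of $\Theta$.

### 5.2 Rates of Convergence

The first result is a quantitative form of Theorem 4.3.

**Theorem 5.1 (Stability).** *For every structure in $\mathfrak P$ and every $\vartheta\in\Theta$, we have $\mathcal L(\vartheta)\le C\,Q(\vartheta;F)$.*

The design enters the rate through
$$
\sigma_k^2=\min_P E[P(\bar D)^2],\qquad \sigma_{k,\epsilon}^2=\min_P E[\tau(R)P(\bar D)^2],
$$
where $P$ ranges over real monic polynomials of degree $k$. The two coincide under *overlap*, meaning that $\epsilon\le\bar D\le1-\epsilon$ almost surely. Also, $\sigma_k=0$ exactly when $R$ takes at most $k$ values.

**Theorem 5.2 (Minimax Rate).** *Let $M\ge2(n+k+1)/\epsilon$. For every design in Assumption 1 and all $G$ and $\rho$,*
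$$
c\min\Big\{1,\frac1{\sigma_k\sqrt{\rho G}}\Big\}\le\inf_{\tilde\theta}\sup_{\mathfrak P}E\mathcal L(\tilde\theta)\le\sup_{\mathfrak P}E\mathcal L(\hat\theta)\le C\min\Big\{1,\frac1{\sigma_{k,\epsilon}\sqrt G}\Big\},
$$
*where the infimum is over all estimators. Under overlap and bounded $\rho$, the minimax rate is thus $\min\{1,1/(\sigma_k\sqrt G)\}$, uniformly over designs and group sizes.*

*If $\sigma_{k,\epsilon}>0$, define the known number*
$$
V=|I|\sum_{s=0}^nE\big[|\Gamma_s^{-1}\mathbf x_s(R)|^2w_s(R)^{-2};\ \tau(R)=1\big].
$$
*Then, for every structure in $\mathfrak P$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$ the set $\{\vartheta\in\Theta:Q(\vartheta;\hat F)^2\le V/(\alpha G)\}$ contains $\theta$ and all its elements have loss at most $C/(\sigma_{k,\epsilon}\sqrt{\alpha G})$.*

**Corollary 5.3 (Saturation Designs).** *Suppose that each group draws one of $L$ fixed, distinct levels $p_1,\dots,p_L\in(\epsilon,1-\epsilon)$ with fixed positive probabilities. Its members are then treated independently at that level. For bounded $\rho$ and all sufficiently large $M$,*
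$$
\inf_{\tilde\theta}\sup_{\mathfrak P}E\mathcal L(\tilde\theta)\asymp\min\Big\{1,\sqrt{M^{\lfloor k/L\rfloor}/G}\Big\}.
$$
*Here the constants also depend on the levels, their probabilities and the bound on $\rho$.*

Ordinary Bernoulli assignment is the case $L=1$. It identifies the effects through chance variation in the treated share, but uniform consistency requires $G/M^k\to\infty$. Two levels reduce the exponent to $\lfloor k/2\rfloor$. With $k+1$ levels, the rate is $G^{-1/2}$ however large the groups are.

## 6 Conclusion

With additive errors and strictly monotone spillovers, experimental design can replace assumptions about which links are missing. One true recorded neighbor and $k+1$ non-extreme values of the number treated suffice when up to $k$ links per unit are omitted. Neither requirement can be lowered. Under overlap and bounded sampling per group, a single number that is computable before the experiment determines the minimax rate.

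Several limitations remain. The constants in Section 5 come from compactness arguments and may grow quickly with $k$, and we have not examined finite-sample performance. The rates concern spillover effects only, and the two bounds differ by $\sqrt\rho$ when the number sampled per group grows. Links across groups and effects of friends of friends are not covered.

# Appendix

An *exponential sum* is a finite sum $\sum_\lambda\gamma_\lambda e^{\mathrm iu\lambda}$ over distinct real frequencies $\lambda$. It is analytic in $u$, and its zeros are isolated unless every coefficient is zero. In particular, $v_0(\cdot\,;a)$ has isolated zeros when $a$ has distinct entries. We write
$$
\omega_s(u;a,b)=v_0(u;a)v_s(u;b)-v_s(u;a)v_0(u;b),\qquad \omega=(\omega_1,\dots,\omega_n),
$$
and often omit the argument $u$.

## A Lemmas

**Lemma A.1.** *Let $X$ be the size of the intersection of a $j$-subset and an $x$-subset of a set of size $M_0$, where one subset is fixed and the other is uniformly random. For any function $f$,*
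$$
Ef(s+X)=\sum_{l=0}^j\binom jl\frac{(x)_l}{(M_0)_l}\Delta^lf(s).
$$

*Proof.* Newton's formula gives $f(s+X)=\sum_{l=0}^j\binom Xl\Delta^lf(s)$. Counting common $l$-subsets gives $E\binom Xl=\binom jl(x)_l/(M_0)_l$. ∎

Call a sequence of polynomials $(P_0,\dots,P_k)$ *regular* if each $P_l$ has degree $l$, all roots in $[0,1]$, and a leading coefficient with absolute value in $[1,2^k]$.

**Lemma A.2.** *(a) The change-of-basis matrix between two regular sequences has norm bounded by a constant depending only on $k$.*

*(b) For a finite measure on $[0,1]$, the minimal $L^2$ norm among monic polynomials of degree $l$ is attained by one with all roots in $[0,1]$. The minimal norm is nonincreasing in $l$.*

*Proof.* (a) In the monomial basis, a regular sequence has a triangular coefficient matrix. Its entries are at most $4^k$ and its diagonal entries are at least one in absolute value. Hence the matrix and its inverse are bounded.

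(b) A minimizer exists because this is a finite-dimensional least-squares problem. Moving each complex root to the nearest point of $[0,1]$ does not increase the modulus of the polynomial on $[0,1]$. Neither does multiplying the polynomial by its argument. ∎

**Lemma A.3.** *Let $n\ge1$, $M\ge n+k+1$ and $\delta\in(0,1)$. Let $P$ be a real polynomial of degree $k$, and define $\gamma_0,\dots,\gamma_k$ by the identity in $r$*
$$
P(r/M)=\sum_{j=0}^k\gamma_j\,y_j(r),\qquad y_j(r)=\frac{(M_0+d-r)_j}{(M_0)_j}.
$$
*There are two structures, labeled $+$ and $-$, that satisfy Assumptions 1–3 with $\mathcal T_i\equiv n$ and have the following properties.*

*(a) $\pi_j=|\gamma_j|/|\gamma|_1$, and $\eta_\pm(d,s,n+j)=s\mp\delta\operatorname{sign}(\gamma_j)$ for $s\ge1$. If $\delta\le1/2$, both structures lie in $\mathfrak P$.*

*(b) The treatments and recorded sets have the same distribution in both. Given these, outcomes are independent. The conditional density $q_i^\pm$ of $Y_i$ is a mixture of unit-variance normal densities with means in $[-1,n+k]$. With $\varphi$ the standard normal density,*
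$$
q_i^+(y)-q_i^-(y)=1\{D_i=d,S_i=0\}\,\frac{P(\bar D)}{|\gamma|_1}\,[\varphi(y-\delta)-\varphi(y+\delta)].
$$

*Proof.* Independently for each unit, draw a uniformly random recorded set of size $n$ and a number $J_i$ with probabilities $\pi_j$. Draw $J_i$ missing neighbors uniformly from the remaining $M_0$ members, and draw an independent standard normal $Z_i$. Set
$$
Y_i=S_i^*+Z_i\pm\delta\operatorname{sign}(\gamma_{J_i})\,1\{D_i=d,S_i^*=0\}.
$$
This is model (1) with $\varepsilon_i(d)=Z_i\pm\delta\operatorname{sign}(\gamma_{J_i})$ and the stated $\eta_\pm$. If $\delta\le1/2$, the increments lie in $[1/2,3/2]$ and the conditional mean absolute errors are below $2$. This proves (a).

The two outcomes differ only when $D_i=d$, $S_i=0$, and all missing neighbors are untreated. Condition on treatments and recorded sets with $D_i=d$ and $S_i=0$, and on $J_i=j$. Then $M_0+d-R$ of the $M_0$ candidates are untreated, so the last event has probability $y_j(R)$. The density difference is therefore
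$$
\sum_j\pi_j\,y_j(R)\operatorname{sign}(\gamma_j)\,[\varphi(y-\delta)-\varphi(y+\delta)],
$$
which is the expression in (b). The other claims in (b) follow from the construction. ∎

## B Proofs in Section 3

*Proof of Theorem 3.1.* Choose $P$ of degree $k$ that vanishes on the support of $\bar D$, and apply Lemma A.3. Then $q_i^+=q_i^-$ almost surely for all $i$, so the data have the same distribution. Since $\gamma_k\ne0$, degree $n+k$ has positive probability and the stated spillover functions. ∎

*Proof of Proposition 3.2.* In all structures below, units are drawn independently and own treatment has no effect. Given a unit's degrees and error, its recorded and missing neighbors are uniformly random. Conditional on treatments and recorded sets, outcomes are then independent. By Lemma A.1, their characteristic functions are given by the polynomial in (2). It suffices to match $F$. Put $z=e^{\mathrm iu}$.

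(a) Let $n=0$, with no isolated units. Consider the following two structures.

| | $a^1$ | $\phi_1$ | $a^2$ | $\phi_2$ |
|---|---|---|---|---|
| First | $(0,4)$ | $1/5$ | $(0,1,2)$ | $(1+z)^2/5$ |
| Second | $(0,2)$ | $(1+z)^2/5$ | $(0,2,4)$ | $1/5$ |

In both, $5F_{0,0}=1+(1+z)^2$, $5F_{0,1}=(z^2-1)(z^2+2z+3)$ and $5F_{0,2}=(z^2-1)^2$.

(b) Let $n=1$. Consider the following two structures.

| | $a^0$ | $\phi_0$ | $a^1$ | $\phi_1$ |
|---|---|---|---|---|
| First | $(0,1)$ | $(1+z)/3$ | $(0,0,2)$ | $1/3$ |
| Second | $(0,2)$ | $1/3$ | $(0,0,1)$ | $(1+z)/3$ |

In both, $3F_{0,0}=2+z$, $3F_{1,0}=1+z+z^2$, $F_{0,1}=0$ and $3F_{1,1}=z^2-1$. ∎

## C Proofs in Section 4

*Proof of Theorem 4.1.* Condition on both networks and all errors, with $\mathcal T_i=n$ and $\mathcal T_i^*=n+j$, and on $R=r$. By Assumption 1, the event $\{D_i=d,S_i=s\}$ has probability $w_s(r)$. Given this event, the other $r-d-s$ treated members form a uniformly random subset of the remaining $M_0$ members. Hence $Y_i=a^j_{s+X}+\varepsilon_i(d)$, with $X$ as in Lemma A.1 and $x=r-d-s$. Apply the lemma to $f_j$, multiply by $e^{\mathrm iu\varepsilon_i(d)}$, and average over networks and errors. ∎

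*Proof of Theorem 4.2.* Every $2\times2$ minor of the matrix with columns $v(a)$ and $v(b)$ is an exponential sum that vanishes on an interval. All of its coefficients are therefore zero.

(i) Suppose first that $a$ increases and $b$ decreases. The lowest frequency of $v_0(a)v_1(b)$ is $b_{j+1}$, and its coefficient is nonzero. Every frequency of $v_1(a)v_0(b)$ is at least $a_1+b_j>b_{j+1}$. Thus $\omega_1\not\equiv0$, a contradiction. By symmetry, $a$ and $b$ have the same direction. Replacing $(u,a,b)$ by $(-u,-a,-b)$ if necessary, assume that both increase.

Suppose that $a\ne b$, and let $q\ge1$ be the first index at which they differ. We may assume $a_q<b_q$. Put $s=\min\{q,n\}$, so that $1\le s\le q\le s+j$. We have
$$
\omega_s=v_0(a)\,[v_s(b)-v_s(a)]-v_s(a)\,[v_0(b)-v_0(a)]. \tag{3}
$$
Terms with index below $q$ cancel in both brackets. The lowest frequency in the first bracket is $a_q$, with coefficient $\pm\binom j{q-s}\ne0$. The lowest frequency of $v_0(a)$ is zero, with coefficient $\pm1$. So the first product has a nonzero coefficient at $a_q$. Every frequency of the second product is at least $a_s+a_q>a_q$. Thus $\omega_s\not\equiv0$, a contradiction.

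(ii) It suffices to show that $b-a$ is constant on every window of $j+2$ consecutive indices, because these windows overlap and $a_0=b_0$. We treat the first window. The argument uses only that the entries of $a$ are affinely independent over $\mathbb Q$ and those of $b$ are distinct, so it applies to the other windows through the other consecutive minors.

With $\xi_x=(-1)^x\binom{j+1}x$, direct expansion gives
$$
(j+1)\,\omega_1=\sum_{x,y=0}^{j+1}\xi_x\xi_y\,(x-y)\,e^{\mathrm iu(a_x+b_y)}. \tag{4}
$$
Consider the finite-dimensional real space of $\mathbb Q$-linear maps $\lambda$ from the rational span of all entries to $\mathbb R$. Suppose that $\lambda(a_x)$ and $\lambda(b_y)$ have unique minimizers $x$ and $y$, as they do for a dense set of $\lambda$. Then the frequency $a_x+b_y$ arises from only one pair in (4), which forces $x=y$.

Fix $x\ne y$. Take any $\lambda$ with $\lambda(a_x)=\lambda(a_y)<\lambda(a_l)$ for all other $l$ in the window. It is a limit of maps as above with minimizer $x$, and also of such maps with minimizer $y$. Hence $\lambda(b_x)=\lambda(b_y)$. By affine independence, these $\lambda$ form a nonempty open subset of the hyperplane $\{\lambda(a_x-a_y)=0\}$. Therefore $b_x-b_y$ is a rational multiple of $a_x-a_y$.

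Affine independence, applied to triples of indices, shows that the multiple is a common number $\mu$. It is positive because the minimizers agree. Translate the two windows so that $\min a=\min b=0$, which gives $b=\mu a$. If $\mu\ne1$, the smallest positive frequency in (4) arises from exactly one pair, and that pair has $x\ne y$. This is a contradiction, so $\mu=1$. ∎

*Proof of Theorem 4.3.* Take two admissible structures with the same data distribution, and fix $(d,n)$. Denote their components by $(a^j,\phi_j)$ and $(b^j,\tilde\phi_j)$. By Theorem 4.1, $\Psi_s(\cdot\,;u)$ is a polynomial of degree at most $k_n$. By Assumption 4, it is known at $k_n+1$ points. Hence the two structures have the same $F$.

(a) Let $n\ge1$. We show by downward induction on $j$ that $\phi_j=\tilde\phi_j$, and that $a^j=b^j$ if $\pi_j>0$. If this holds above $j$, those terms cancel from the rows of (2) with $l=j$. What remains is
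$$
\phi_j(u)\,v(u;a^j)=\tilde\phi_j(u)\,v(u;b^j)\quad\text{for all }u. \tag{5}
$$

If $\pi_j=0$, then $\phi_j\equiv0$. Since $v_0(\cdot\,;b^j)$ has isolated zeros and $\tilde\phi_j$ is continuous, $\tilde\phi_j\equiv0$.

If $\pi_j>0$, then $\phi_j\ne0$ near zero, so the two vectors $v$ in (5) are linearly dependent there. Theorem 4.2(i) gives $a^j=b^j$. Then $(\phi_j-\tilde\phi_j)v_0(\cdot\,;a^j)\equiv0$, and continuity gives $\phi_j=\tilde\phi_j$.

The functions $\phi_j$ determine the joint distribution of $(\mathcal T_i^*,\varepsilon_i(d))$ on $\{\mathcal T_i=n\}$.

(b) By (a) and the added assumption, the two structures have the same positive degrees in their supports, and the same $\eta$ at those degrees. For $n=0$, run the same induction. At a positive degree outside the common support, $\phi_j=\tilde\phi_j=0$. At every other degree $a^j=b^j$, so (5) gives $\phi_j=\tilde\phi_j$. The claims about the CASF follow from Definition 1.

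(c) Use Theorem 4.2(ii) in place of Theorem 4.2(i). The excluded functions lie in a countable union of hyperplanes. ∎

*Proof of Proposition 4.4.* The proof of Theorem 4.1 gives (2) with $k_n=M_0$ and with $\phi_jf_j$ replaced by $\pi_j\psi_{n+j}$. Take two observationally equivalent structures. Both have the same largest degree $K$, since it equals the largest recorded degree.

We use downward induction on $n\le K$. Assume that the structures agree on $\Omega\cap(n,\infty)$ and on $\psi_t$ for $t$ in this set. We first show that they have the same $\pi_j$ for all $j\ge1$.

Under (a), $F$ is identified. Suppose that $j\ge1$ is the largest index at which the values of $\pi_j$ differ. The rows with $l=j$ give $\Delta^j\psi_{n+j}(s;\cdot)\equiv0$ for $s=0,\dots,n$. Taking $n$ more differences contradicts (a).

Under (b), let $r\ne r'$ be the two values. The difference $\Psi_n(r;\cdot)-\Psi_n(r';\cdot)$ is a linear combination of the functions $\psi_t(s;\cdot)$ with $t>n$. The coefficient of $\psi_{n+j}(n+j;\cdot)$ is
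$$
\pi_j\,[(r-d-n)_j-(r'-d-n)_j]/(M_0)_j .
$$
The bracket is nonzero because $r,r'\ge K+1$. Linear independence therefore determines $\pi_j$.

In both cases, subtracting the terms with $j\ge1$ from $\Psi_s$ leaves $\pi_0\psi_n(s;u)$. Setting $u=0$ gives $\pi_0$, which is positive exactly when $n\in\Omega$. In that case $\psi_n$ is determined too. ∎

## D Proofs in Section 5

*Proof of Theorem 5.1.* Write $\|\cdot\|_J$ for the $L^2$ norm on an interval $J$.

**Step 1: choice of an interval.** The map $\vartheta\mapsto\max_{u\in I}\min_j|v_0(u;b^j)|$ is continuous and positive on the compact set $\Theta$. The functions $v_0$ are uniformly Lipschitz in $u$. Hence there are constants $\ell,c>0$ such that, for each $\vartheta$, some interval $J\subseteq I$ of length $\ell$ satisfies
$$
|v_0(u;b^j)|\ge c\quad\text{for all }u\in J\text{ and all }j. \tag{6}
$$

**Step 2: a lower bound for $\omega$.** We claim that
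$$
\|\omega(\cdot\,;a,b)\|_J\ge c\,|a-b|_\infty \tag{7}
$$
for every $j$, all $a,b$ in the $j$th factor of $\Theta$, and all intervals $J\subseteq I$ of length $\ell$.

Otherwise, there is a sequence of triples $(a,b,J)$ with $a\ne b$ along which $\|\omega\|_J/|a-b|_\infty\to0$. Pass to a subsequence on which the triples converge and $(b-a)/|b-a|_\infty$ converges to some $\zeta$. Then $\zeta\ne0$ and $\zeta_0=0$.

If the limits of $a$ and $b$ differ, $\omega$ vanishes on the limiting interval. The proof of Theorem 4.2(i) rules this out.

Suppose that both limits equal $a$. Since $\omega$ is smooth and vanishes when its two vector arguments agree, its derivative in $b$ at $(a,a)$ in the direction $\zeta$ vanishes on the limiting interval. Component $s$ of this derivative is
$$
\mathrm iu\,[v_0(a)\dot v_s-v_s(a)\dot v_0],\qquad \dot v_s=\sum_{l=0}^j(-1)^{j-l}\binom jl\zeta_{s+l}e^{\mathrm iua_{s+l}}.
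$$
By conjugation we may assume that $a$ increases. Let $q\ge1$ be the first index with $\zeta_q\ne0$, and put $s=\min\{q,n\}$. As in (3), the first product has a nonzero coefficient at frequency $a_q$, while every frequency of the second exceeds $a_q$. This contradiction proves (7).

**Step 3: recursion.** Fix $\vartheta$ and take $J$ as in (6). On $J$, the rows of $\mathbf A(u;\vartheta)$ with $s=0$ form an invertible triangular matrix. So the least-squares coefficient $\tilde\phi(u)$ in the definition of $Q(\vartheta;F)$ is unique and continuous there. Its residual has norm at most $Q=Q(\vartheta;F)$ on $J$.

The moment bound in $\mathfrak P$ gives $|\phi_j(u)-\pi_j|\le\pi_jB|u|$. Hence $\pi_j/2\le|\phi_j|\le\pi_j$ on $I$. We prove by downward induction that
$$
\pi_j|a^j-b^j|_\infty+\|\phi_j-\tilde\phi_j\|_J\le CQ. \tag{8}
$$

Let $\mathbf A_{j'}$ denote column $j'$ of $\mathbf A$. Its contribution to the residual is
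$$
\phi_{j'}\,[\mathbf A_{j'}(\theta)-\mathbf A_{j'}(\vartheta)]+(\phi_{j'}-\tilde\phi_{j'})\,\mathbf A_{j'}(\vartheta).
$$
This column is bounded, depends only on component $j'$ of the parameter, and is Lipschitz in it. For $j'>j$, the contribution thus has norm at most $CQ$ by the induction hypothesis. Columns $j'<j$ vanish in the rows with $l=j$. These rows therefore show that
$$
e:=\phi_j\,v(a^j)-\tilde\phi_j\,v(b^j)\quad\text{satisfies}\quad\|e\|_J\le CQ.
$$
Now $e_0v_s(b^j)-e_sv_0(b^j)=\phi_j\,\omega_s(a^j,b^j)$. With (7) and $|\phi_j|\ge\pi_j/2$, this gives $\pi_j|a^j-b^j|_\infty\le CQ$. Finally,
$$
(\phi_j-\tilde\phi_j)\,v_0(b^j)=e_0-\phi_j\,[v_0(a^j)-v_0(b^j)],
$$
and (6) completes the proof of (8). ∎

*Proof of Theorem 5.2.* **Step 1: the first-step error.** The loss is bounded on $\Theta$, so for the upper bound we may assume $\sigma_{k,\epsilon}>0$. The condition on $M$ gives $w_s(r)\ge(\epsilon/2)^{n+1}$ whenever $\tau(r)=1$. It also gives $1\le M^l/(M_0)_l\le2^l$ for $l\le k$. Thus the entries of $\mathbf x_s$, viewed as polynomials in $r/M$, form a regular sequence.

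Consider the monic orthogonal polynomials of degrees $0,\dots,k$ for the distribution of $\bar D$ restricted to $[\epsilon,1-\epsilon]$. They are the unique monic polynomials of minimal norm. By Lemma A.2(b), they form a regular sequence and have norms at least $\sigma_{k,\epsilon}$. By Lemma A.2(a), the smallest eigenvalue of $\Gamma_s$ is at least $c\sigma_{k,\epsilon}^2$.

By Theorem 4.1, $\hat F_s(u)$ is unbiased. It is an average of $G$ independent terms, each of modulus at most $|\Gamma_s^{-1}\mathbf x_s(R)|/w_s(R)$ when $\tau(R)=1$ and zero otherwise. Since $E[\tau(R)|\Gamma_s^{-1}\mathbf x_s(R)|^2]=\operatorname{tr}\Gamma_s^{-1}$, we obtain
$$
E\|\hat F-F\|_I^2\le\frac VG\le\frac C{\sigma_{k,\epsilon}^2G}. \tag{9}
$$

**Step 2: the upper bound and the confidence set.** For each $\vartheta$, the matrix $\mathbf A(u;\vartheta)$ has full column rank for all but finitely many $u\in I$. By dominated convergence, $Q(\cdot\,;\hat F)$ is continuous on $\Theta$, so a measurable minimizer exists.

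The criterion $Q$ is 1-Lipschitz in $F$, and $Q(\theta;F)=0$. Therefore
$$
Q(\hat\theta;F)\le Q(\hat\theta;\hat F)+\|\hat F-F\|_I\le Q(\theta;\hat F)+\|\hat F-F\|_I\le2\|\hat F-F\|_I .
$$
Theorem 5.1 and (9) give the upper bound.

By Markov's inequality, $\|\hat F-F\|_I^2\le V/(\alpha G)$ with probability at least $1-\alpha$. On this event the confidence set contains $\theta$, and each of its elements satisfies $Q(\vartheta;F)\le2\sqrt{V/(\alpha G)}$. Theorem 5.1 bounds their loss.

**Step 3: the lower bound.** We use Le Cam's two-point method. By Lemma A.2(b), choose a monic $P$ of degree $k$ with roots in $[0,1]$ and $E[P(\bar D)^2]=\sigma_k^2$. Apply Lemma A.3 with $\delta\le1/2$. The polynomials $y_j$ form a regular sequence in $r/M$, so $|\gamma|_1\le C$. Comparing leading coefficients gives $|\gamma_k|=(M_0)_k/M^k\ge2^{-k}$. Hence $\pi_k\ge c$ and $|\gamma|_1\ge2^{-k}$.

By Lemma A.3(b), $q_i^-(y)\ge\varphi(|y|+n+k)$. Also,
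$$
|\varphi(y-\delta)-\varphi(y+\delta)|\le2\delta\sup_{|x|\le1}|\varphi'(y+x)|.
$$
The square of this supremum, divided by $\varphi(|y|+n+k)$, is integrable. It follows that
$$
\mathrm{KL}(q_i^+,q_i^-)\le\int\frac{(q_i^+-q_i^-)^2}{q_i^-}\le C\delta^2P(\bar D)^2 .
$$
The $\rho G$ sampled outcomes are conditionally independent, and the conditioning variables have the same distribution in both structures. The divergence between the two data distributions is therefore at most $C\rho G\delta^2\sigma_k^2$.

Take $\delta=c\min\{1,1/(\sigma_k\sqrt{\rho G})\}$, with $c\le1/2$ small enough that the divergence is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. For any estimate, the losses under the two structures sum to at least $2\pi_k\delta$. The larger of the two risks is thus at least $\pi_k\delta/2$. ∎

*Proof of Corollary 5.3.* Let $\kappa=\lfloor k/L\rfloor$. By Theorem 5.2, it suffices to prove $\sigma_k^2\le CM^{-\kappa}$ and $\sigma_{k,\epsilon}^2\ge cM^{-\kappa}$.

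For the first bound, take $P(x)=x^{k-L\kappa}\prod_l(x-p_l)^\kappa$. At level $p_l$, we have $P(\bar D)^2\le(\bar D-p_l)^{2\kappa}$, whose expectation is $O(M^{-\kappa})$.

For the second, let $W=\sqrt M(\bar D-p_l)$ at level $p_l$. The matrix $(E[\tau(R)W^{x+y}\mid p_l])_{x,y=0}^k$ converges to the moment matrix of a nondegenerate normal distribution, which is positive definite. Expanding any monic $P$ of degree $k$ around each $p_l$ therefore gives, for large $M$,
$$
E[\tau(R)P(\bar D)^2]\ge c\sum_{l=1}^L\sum_{x=0}^kM^{-x}P^{(x)}(p_l)^2\ge cM^{-\kappa}\sum_{l=1}^L\sum_{x=0}^{\kappa}P^{(x)}(p_l)^2 .
$$
Since $L(\kappa+1)>k$, no nonzero polynomial of degree at most $k$ vanishes to order $\kappa+1$ at every $p_l$. The last double sum is thus a positive definite quadratic form in the coefficients of $P$, and it is bounded away from zero on monic polynomials. ∎
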